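\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}

\begin{document}
\title{On the relaxation sequences for which\\ Kullback proximal algorithms converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullback proximal algorithms accelerate EM by letting a relaxation parameter $\beta_k$ tend to zero. We ask whether this can destroy convergence. In subanalytic models it can, but only at the boundary of the parameter space. The conditional distributions of the missing data converge whenever $\log(1/\beta_k)$ grows more slowly than every power of $\sum_{j<k}1/\beta_j$. This bound is optimal: for each $\epsilon>0$ there are a polynomial log-likelihood in two parameters and a nonincreasing sequence $\beta_k\geq\exp(-k^\epsilon)$ for which the iterates jump forever between two global maximizers. For power divergences of order $\alpha$, every relaxation sequence gives convergence when $\alpha<1$, while for $\alpha>1$ the threshold is polynomial, with exponent $\alpha/(\alpha-1)$.
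\end{abstract}

\section{Introduction}

Given data $y$ with density $g(y;\theta)$, a maximum likelihood estimate is a maximizer of
$$
l_y(\theta)=\log g(y;\theta)
$$
over a parameter set $\Theta\subset\mathbb R^n$. When part of the data is missing, it is commonly computed by the EM algorithm \cite{DLR}. The classical analysis of Wu \cite{Wu} describes the cluster points of the EM sequence. To conclude that there is only one, it needs further hypotheses, such as $\|\theta^{k+1}-\theta^k\|\to0$ and discreteness of the stationary set.

Chr\'etien and Hero \cite{CH00} embedded EM in the family of Kullback proximal algorithms
\begin{equation}\label{kpp}
\theta^{k+1}\in{\rm argmax}_{\theta\in\Theta}\ l_y(\theta)-\beta_kI_y(\theta,\theta^k),
\end{equation}
where $I_y$ is the Kullback distance between two conditional distributions of the complete data. EM is the case $\beta_k=1$. They showed that $\beta_k\to0$ gives superlinear convergence to a nondegenerate interior maximizer. In \cite{CH08} they studied cluster points on the boundary, for penalties that are $\phi$-divergences between vectors $t(\theta)$ and $t(\bar\theta)$. That paper leaves open both the uniqueness of the cluster point and the choice of $(\beta_k)$.

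Our goal is to answer a question that connects these two issues. {\em Can the relaxation sequence itself cause divergence in a model where EM converges, and if so, how small may $\beta_k$ be taken?} We work with subanalytic models, which include finite mixtures and hidden Markov models on compact parameter sets, with arbitrary polynomial constraints.

The Euclidean theory suggests that no restriction should be needed. For a convex function with a minimizer, proximal sequences have finite length whatever the parameters \cite{DDDL}. For nonconvex functions satisfying a \L ojasiewicz inequality, Attouch and Bolte \cite{AB} proved convergence with parameters in a compact subset of $(0,\infty)$. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} bounded the length of a proximal step by viewing it as a projection onto a sublevel set, an argument in which the parameter plays no role. Noll \cite{Noll21,Noll25} used related tools to prove convergence of versions of EM with nonconvex parameter sets.

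The closest results at the boundary are those of Chen and So \cite{CS} and Chen, Fan and So \cite{CFS}, who prove convergence of Bregman proximal methods through a scaled \L ojasiewicz inequality. Their divergence has its arguments in the order opposite to (\ref{kpp}), and their decrease and error conditions have constants independent of $k$. The order used in (\ref{kpp}) appears in \cite{MBM}, where the \L ojasiewicz argument requires the iterates to stay away from the boundary. In the negative direction, \cite{BP} constructs a special kernel for which a Bregman method diverges. To our knowledge, no earlier work determines how small $\beta_k$ may be in (\ref{kpp}).

Our main results concern the power divergences of order $\alpha>0$, the Kullback distance being the case $\alpha=1$. Put
$$
S_k=1+\sum_{j<k}\frac1{\beta_j}.
$$
First, if $t(\theta^k)$ has an interior cluster point, then it converges, whatever the relaxation sequence. Second, wherever its cluster points lie, it converges under the following conditions.
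\begin{center}
\begin{tabular}{c|l}
Order & Condition on the relaxation sequence\\ \hline
$0<\alpha<1$ & none\\
$\alpha=1$ & $\log^+(1/\beta_k)=O(S_k^\epsilon)$ for every $\epsilon>0$\\
$\alpha>1$ & $1/\beta_k=O(S_k^\nu)$ for some $\nu<\alpha/(\alpha-1)$
\end{tabular}
\end{center}
Third, the growth bound for $\alpha=1$ and the exponent for $\alpha>1$ are optimal. The counterexample is polynomial, its map $t$ is injective, and it diverges from every interior starting point. The failure comes from abrupt decreases of $\beta_k$. Indeed, for the Kullback distance, $\beta_k=2^{-k}$ and $\beta_k=\exp(-e^k)$ give convergence in all our models, while some nonincreasing sequences above $\exp(-k^{0.01})$ do not.

Section \ref{frame} sets up the framework. Section \ref{inter} establishes estimates for a single step and treats interior cluster points. Section \ref{bound} proves the conditions above and their optimality. Section \ref{appl} applies them to Gaussian mixtures and to the tumor lethality problem of \cite{CH08}.

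\section{The proximal framework}\label{frame}

\subsection{The distance-like functions}

We use the power divergences of Cressie and Read \cite{CR}, generated by
$$
\phi_\alpha(\tau)=\frac{\tau^\alpha-\alpha\tau+\alpha-1}{\alpha(\alpha-1)}\quad(\alpha>0,\ \alpha\neq1),
\qquad \phi_1(\tau)=\tau\log\tau-\tau+1 .
$$
For reals $u\geq0$ and $v>0$, let $d_\alpha(u,v)=v\phi_\alpha(u/v)$, so that
\begin{equation}\label{deriv}
\partial_vd_\alpha(u,v)=\frac{1-(u/v)^\alpha}{\alpha}.
\end{equation}
Define $d_\alpha(u,0)$ as the limit when $v\downarrow0$. It is infinite exactly when $u>0$ and $\alpha\geq1$. For $u,v\in\mathbb R_+^N$ and a map $t:\Theta\to\mathbb R_+^N$, set
\begin{equation}\label{dist}
D_\alpha(u,v)=\sum_{i=1}^Nd_\alpha(u_i,v_i),\qquad
I_y(\theta,\bar\theta)=D_\alpha(t(\bar\theta),t(\theta)).
\end{equation}
This is the form of penalty considered in \cite[Section 4]{CH08}, with the weights absorbed into $t$. For $\alpha>1$ we write $\alpha'=\alpha/(\alpha-1)$.

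When $\alpha=1$, (\ref{dist}) is the Kullback distance of the EM algorithm if the missing variables take finitely many values and $t(\theta)$ lists their conditional probabilities. The same holds if, given $y$, the missing data are independent Poisson variables with means $t_i(\theta)$. In both cases $l_y-I_y(\cdot,\bar\theta)$ is, up to a constant, the function $Q(\cdot,\bar\theta)$ computed in the E-step.

\subsection{Notation and assumptions}

Throughout, {\em subanalytic} means globally subanalytic. Semialgebraic maps are subanalytic, and so are restrictions of analytic maps to compact semialgebraic sets. We use the following standard facts \cite{vdD,DM}.
\begin{itemize}
\item A set or function defined from subanalytic ones by a first order formula, for instance by an image or an infimum, is subanalytic. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
\item A subanalytic family of nonempty sets has a subanalytic selection.
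\item A subanalytic function $h:(0,\epsilon)\to\mathbb R$ has a convergent Puiseux expansion at $0$. Thus either $h=0$ near $0$, or $h(r)\sim cr^q$ and $rh'(r)/h(r)\to q$ for some $c\neq0$ and $q\in\mathbb Q$.
\end{itemize}

\begin{ass}\label{ass}
{\rm (i) All $\beta_k$ are positive, and $g(y;\cdot)>0$ on $\Theta$.\\
(ii) The sequence $(\theta^k)$ satisfies (\ref{kpp}) and (\ref{dist}), with an arbitrary choice among the maximizers, and $l_y(\theta^k)$ is bounded above.\\
(iii) The iterates lie in a set $\Theta_0\subset\Theta$ on which $g(y;\cdot)$ and $t$ are subanalytic and $t$ is bounded.}
\end{ass}

These assumptions are in force in all our convergence statements. They involve no smoothness, concavity or constraint qualification. We write
$$
t^k=t(\theta^k),\qquad I_k=D_\alpha(t^k,t^{k+1}),\qquad
H(u,v)=\Big(\sum_i(\sqrt{u_i}-\sqrt{v_i})^2\Big)^{1/2}.
$$
The sequence $(t^k)$ has {\em finite length} if $\sum_kH(t^k,t^{k+1})<\infty$, and it then converges. The letters $C,c,\delta,\bar r$ denote positive constants that may change from line to line, with $\delta<1$ and $\bar r\leq1/2$. Inequalities between vectors are coordinatewise.

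Let $\psi_\alpha(\tau)$ be $1$, $\log(e+\tau)$ or $(1+\tau)^{\alpha-1}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Comparing both sides at $\tau=0$, $1$ and $\infty$ gives
\begin{equation}\label{elem}
c(\sqrt\tau-1)^2\leq\phi_\alpha(\tau)\leq C(\sqrt\tau-1)^2\psi_\alpha(\tau),\qquad
|\tau^\alpha-1|\leq C\big(\sqrt{\phi_\alpha(\tau)}+\phi_\alpha(\tau)\big).
\end{equation}
Consequently
\begin{equation}\label{hell}
D_\alpha(u,v)\geq cH(u,v)^2,\qquad\text{and}\qquad
D_\alpha(u,v)\leq C\psi_\alpha(\lambda)H(u,v)^2\ \text{ if }u\leq\lambda v .
\end{equation}

\subsection{General properties: monotonicity and reduction to curves}

Comparing $\theta^{k+1}$ with $\theta^k$ in (\ref{kpp}) gives $l_y(\theta^{k+1})-l_y(\theta^k)\geq\beta_kI_k$, as in \cite{CH00}. Hence $l_y(\theta^k)$ increases to a limit $l^\infty$. Put
$$
r_k=l^\infty-l_y(\theta^k).
$$
If some $r_k$ vanishes, then $(t^k)$ is eventually constant. In the convergence proofs we may therefore assume that all $r_k$ are positive.

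\begin{defn}
Let $M\subset\mathbb R_+^N$ be bounded and let $f:M\to\mathbb R_+$ be subanalytic. A step of $f$ is a triple $(u,v,\beta)$ such that $u\in M$, $\beta>0$ and $v$ minimizes $f+\beta D_\alpha(u,\cdot)$ over $M$.
\end{defn}

\begin{lem}\label{red}
There is such a function $f$ for which, for all $k\geq1$, $f(t^k)=r_k$ and $(t^k,t^{k+1},\beta_k)$ is a step. In particular,
\begin{equation}\label{comp}
r_{k+1}+\beta_kI_k\leq f(w)+\beta_kD_\alpha(t^k,w)\qquad\text{for all }w\in M.
\end{equation}
\end{lem}

{\bf Proof}. Let $\Theta_1=\{\theta\in\Theta_0\mid l_y(\theta^0)\leq l_y(\theta)\leq l^\infty\}$. The logarithm is subanalytic on compact subintervals of $(0,\infty)$, so $l_y$ is subanalytic on $\Theta_1$. Take $M=t(\Theta_1)$ and
$$
f(u)=\inf\{l^\infty-l_y(\theta)\mid\theta\in\Theta_1,\ t(\theta)=u\}.
$$
The penalty in (\ref{kpp}) depends on $\theta$ only through $t(\theta)$. Hence $\theta^k$ maximizes $l_y$ on $t^{-1}(t^k)$ for $k\geq1$, and both assertions follow.\hfill$\Box$

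The next lemma reduces uniform estimates to estimates along curves. Selecting a worst point on each level set is the device used by Kurdyka \cite{Kur}; see also the talwegs of \cite{BDLM}.

\begin{lem}\label{curve}
Let $\varrho:Z\to(0,\infty)$ and $E:Z\to[0,\infty]$ be subanalytic. Call a subanalytic map $z:(0,\epsilon)\to Z$ a test curve if $\varrho(z(r))=r$.

(i) If $E(z(r))=O(1)$ as $r\to0$ for every test curve, then $E\leq C$ on some set $\{\varrho\leq\bar r\}$.

(ii) If $E(z(r))\to0$ for every test curve, then $E\leq\varrho^\delta$ on some set $\{\varrho\leq\bar r\}$.
\end{lem}

{\bf Proof}. For small $\bar r$, the set $\varrho(Z)$ either misses or contains $(0,\bar r]$. Only the second case needs proof. Let $e(r)=\sup\{\min(E(z),1/r)\mid\varrho(z)=r\}$, and select a test curve with $E(z(r))\geq e(r)/2$. In case (i), $e$ is bounded near $0$. In case (ii), $e(r)\to0$, so its Puiseux expansion gives $e(r)\leq r^\delta$ near $0$. In both cases $e(r)<1/r$ for small $r$, and therefore $E\leq e(r)$ on $\{\varrho=r\}$.\hfill$\Box$

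\section{Interior cluster points}\label{inter}

We first prove estimates that hold for any $f$ as above, including near the boundary. Their constants do not depend on the step or on $\beta$. We then deduce that an interior cluster point forces convergence.

\subsection{Estimates for a single step}

Let $\hat\partial f(v)$ be the set of $\xi\in\mathbb R^N$ such that $f(w)\geq f(v)+\langle\xi,w-v\rangle+o(\|w-v\|)$ as $w\to v$ in $M$. The first inequality below is a coordinatewise version of the Bochnak--\L ojasiewicz inequality. The second is a form of the scaled inequality of \cite{CS,CFS}, with weights smaller than their $\sqrt{v_i}$.

\begin{lem}\label{loja}
Let $\eta>0$ be rational. There are $C,\delta,\bar r$ such that, if $0<f(v)=r\leq\bar r$ and $\xi\in\hat\partial f(v)$, then
$$
r\leq C\sum_iv_i|\xi_i|\qquad\text{and}\qquad
r^{1-\delta}\leq\sum_i\min(\sqrt{v_i},\,v_ir^{-\eta})\,|\xi_i| .
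$$
\end{lem}

{\bf Proof}. Let $Z$ be the set of pairs $(v,\xi)$ with $f(v)>0$ and $\xi\in\hat\partial f(v)$, and let $\varrho(v,\xi)=f(v)$. Consider a test curve $(\gamma(r),\xi(r))$. For small $r$, apply the definition of $\hat\partial f$ with $w=\gamma(r+h)$ and $h\to0$ from both sides. This gives $\langle\xi(r),\gamma'(r)\rangle=1$, so
$$
r\leq\sum_ir|\gamma_i'(r)|\,|\xi_i(r)|.
$$
Coordinates that vanish near $0$ contribute nothing. For the others, $r\gamma_i'/\gamma_i\to q_i\geq0$, and either $q_i=0$ or $\gamma_i\to0$. Hence $r|\gamma_i'|$ is both $O(\gamma_i)$ and $o(\sqrt{\gamma_i})$. In particular it is $o(\min(\sqrt{\gamma_i},\gamma_ir^{-\eta}))$. Apply the two parts of Lemma \ref{curve}, taking for $E$ the quotient of $r$ by each of the two sums in the statement.\hfill$\Box$

\begin{prop}\label{step}
Let $\eta>0$. There are $C,c,\delta,\bar r$ with the following property. Let $(u,v,\beta)$ be a step, write $r=f(u)$, $\rho=f(v)$ and $I=D_\alpha(u,v)$, and assume that $\rho>0$ and $r\leq\bar r$.

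(i) If $I\leq r^\eta$, then $H(u,v)\leq C(r^\delta-\rho^\delta)$.

(ii) If $\alpha\leq1$ or $I\leq2$, then $1/\rho-1/r\geq c/\beta$.
\end{prop}

{\bf Proof}. We have $\beta I\leq r-\rho$. Set
$$
\xi_i=\frac\beta\alpha\big((u_i/v_i)^\alpha-1\big)\ \text{ if }v_i>0,\qquad
\xi_i=-\frac\beta\alpha\ \text{ if }v_i=0 .
$$
If $v_i=0$, then $d_\alpha(u_i,0)$ is finite, and (\ref{deriv}) gives $d_\alpha(u_i,s)\leq d_\alpha(u_i,0)+s/\alpha$ for $s\geq0$. Together with (\ref{deriv}) for the other coordinates, the minimality of $v$ shows that $\xi\in\hat\partial f(v)$. Since $\phi_\alpha(u_i/v_i)\leq I/v_i$, (\ref{elem}) gives
\begin{equation}\label{xi}
|\xi_i|\leq C\beta\big(\sqrt{I/v_i}+I/v_i\big)\qquad\text{when }v_i>0 .
\end{equation}

(i) Choose a rational $\eta_1\in(0,\eta/2)$, and let $\delta\leq\eta/2$ be an exponent given by Lemma \ref{loja} for $\eta_1$. If $\rho\leq r/2$, then $H(u,v)\leq Cr^{\eta/2}\leq C(r^\delta-\rho^\delta)$. If $\rho>r/2$, then $\sqrt I\leq\rho^{\eta_1}$ provided $\bar r$ is small. Lemma \ref{loja} and (\ref{xi}) then give
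$$
\rho^{1-\delta}\leq C\beta\big(\sqrt I+I\rho^{-\eta_1}\big)\leq C\beta\sqrt I .
$$
Multiplying by $\rho^{\delta-1}\sqrt I$ and using the concavity of $s\mapsto s^\delta$, we obtain
$$
H(u,v)\leq C\sqrt I\leq C\rho^{\delta-1}\beta I\leq Cr^{\delta-1}(r-\rho)\leq C(r^\delta-\rho^\delta).
$$

(ii) Under either hypothesis, $\sum_iv_i|\xi_i|\leq C\beta\min(1,\sqrt I)$. For $I\leq2$ this follows from (\ref{xi}). For $\alpha\leq1$ it follows from $v_i|\xi_i|\leq\beta|u_i-v_i|/\alpha$, the boundedness of $M$ and (\ref{hell}). By Lemma \ref{loja},
$$
\rho\leq C\beta\min(1,\sqrt I).
$$
If $\rho\leq r/2$, then $1/\rho-1/r\geq1/(2\rho)\geq c/\beta$. Otherwise, divide $r-\rho\geq\beta I\geq c\rho^2/\beta$ by $r\rho\leq2\rho^2$.\hfill$\Box$

The bound in (i) telescopes. Finite length will therefore follow once we know that $I_k\leq r_k^\eta$ for large $k$. To obtain this from (\ref{comp}), we need a point $w$ at a very low level of $f$, close to $t^k$, whose coordinates are not too small.

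\begin{lem}\label{chain}
There are $C,\delta,\bar r$ such that, whenever $0<\rho\leq f(u)=r\leq\bar r$, some $w\in M$ and $\lambda\geq1$ satisfy
$$
f(w)\leq\rho,\qquad H(u,w)\leq Cr^\delta,\qquad u\leq\lambda w,\qquad \log\lambda\leq C\log^2(1/\rho).
$$
\end{lem}

{\bf Proof}. On $Z=\{f>0\}$, with $\varrho=f$, define
$$
E(u)=\inf\{H(u,w)+\lambda f(u)\mid w\in M,\ f(w)=f(u)/2,\ \lambda\geq1,\ u\leq\lambda w\}.
$$
Along a test curve $\gamma$, take $w=\gamma(r/2)$. The curve has a limit at $0$, and $\gamma_i(r)/\gamma_i(r/2)\to2^{q_i}$ for each nonzero coordinate $\gamma_i\sim c_ir^{q_i}$. Hence $E(\gamma(r))\to0$. By Lemma \ref{curve}, every $u$ at a small level $r$ admits a pair $(w,\lambda)$ with $H(u,w)+\lambda r\leq2r^\delta\leq1$. Thus
$$
f(w)=r/2,\qquad H(u,w)\leq2r^\delta,\qquad u\leq w/r .
$$
Apply this $p$ times, where $p\geq0$ is the least integer with $2^{-p}r\leq\rho$. The distances sum to at most $Cr^\delta$. Each application starts at a level above $\rho$, so we may take $\lambda=\rho^{-p}$. Finally, $p\leq1+\log_2(1/\rho)$.\hfill$\Box$

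\subsection{Convergence for arbitrary relaxation sequences}

In the interior, $D_\alpha$ is comparable to a squared distance, and the sublevel set argument of \cite{BDLM} carries over.

\begin{thm}\label{thmint}
Let $\alpha>0$ and let $(\beta_k)$ be any positive sequence. If $(t^k)$ has a cluster point $t^*$ with positive coordinates, then it has finite length and converges to $t^*$.
\end{thm}

{\bf Proof}. Let $\kappa=\frac14\min_i\sqrt{t_i^*}$. Suppose that $k$ is large and $H(t^k,t^*)\leq2\kappa$. For every $\rho\in(0,r_k]$, the point $w$ of Lemma \ref{chain} with $u=t^k$ satisfies $\sqrt{w_i}\geq\kappa$ for all $i$. By (\ref{hell}), $D_\alpha(t^k,w)\leq Cr_k^{2\delta}$, with $C$ independent of $k$ and $\rho$. Letting $\rho\to0$ in (\ref{comp}) gives $I_k\leq Cr_k^{2\delta}\leq r_k^\delta$. Proposition \ref{step}(i) now yields
$$
H(t^k,t^{k+1})\leq C_1(r_k^{\delta_1}-r_{k+1}^{\delta_1})
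$$
for fixed $C_1,\delta_1>0$. Choose a large $k_0$ with $H(t^{k_0},t^*)\leq\kappa$ and $C_1r_{k_0}^{\delta_1}\leq\kappa$. By induction, both $H(t^k,t^*)\leq2\kappa$ and the last display hold for all $k\geq k_0$. Summing completes the proof.\hfill$\Box$

\section{Cluster points on the boundary}\label{bound}

Near the boundary, lowering $f$ may force some coordinates to shrink. For $\alpha\geq1$ this can be expensive even when the displacement is small, and a distant point may then be cheaper than every nearby one. This section determines how small $\beta_k$ must be for that to happen.

\subsection{The cost of reaching a lower level}

For $\alpha\leq1$, Lemma \ref{chain} is sufficient. For $\alpha>1$ we need the following estimate, which is the source of the exponent $\alpha'$.

\begin{lem}\label{power}
Let $\alpha>1$ and let $\nu\in(1,\alpha')$ be rational. There are $\delta,\bar r$ such that, whenever $0<f(u)=r\leq\bar r$, some $w\in M$ satisfies $f(w)=r^\nu$ and $D_\alpha(u,w)\leq r^\delta$.
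\end{lem}

{\bf Proof}. Choose a rational $\mu\geq\alpha$ with $\mu-\nu(\mu-1)>0$. Then $D_\alpha\leq CD_\mu$, and $D_\mu$ is semialgebraic. Let
$$
E(u)=\inf\{D_\mu(u,w)\mid w\in M,\ f(w)=f(u)^\nu\}.
$$
Along a test curve $\gamma$, take $w=\gamma(r^\nu)$. A coordinate that vanishes near $0$ or has a positive limit contributes $o(1)$. A coordinate $\gamma_i\sim c_ir^{q_i}$ with $q_i>0$ contributes
$$
O\big(r^{q_i(\mu-\nu(\mu-1))}+r^{q_i\nu}\big)=o(1).
$$
Apply Lemma \ref{curve}(ii), and decrease $\delta$ and $\bar r$ to absorb the constants.\hfill$\Box$

\subsection{Relaxation sequences that ensure convergence}

\begin{thm}\label{main}
Assume that one of the following conditions holds:

(i) $0<\alpha<1$;

(ii) $\alpha=1$ and $\log^+(1/\beta_k)=O(S_k^\epsilon)$ for every $\epsilon>0$;

(iii) $\alpha>1$ and $1/\beta_k=O(S_k^\nu)$ for some $\nu<\alpha'$.

\noindent Then $(t^k)$ has finite length and converges. Moreover, $l^\infty-l_y(\theta^k)=O(1/S_k)$.
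\end{thm}

{\bf Proof}. It suffices to find $\eta>0$ such that
\begin{equation}\label{goal}
I_k\leq r_k^\eta\quad\text{for all large }k.
\end{equation}
The two conclusions then follow by summing the two parts of Proposition \ref{step}. If $(S_k)$ is bounded, then $\beta_k\to\infty$, and (\ref{goal}) follows from $\beta_kI_k\leq r_k$. So assume that $S_k\to\infty$. Below, $k$ is always large.

(i) Insert the point of Lemma \ref{chain} in (\ref{comp}), use (\ref{hell}) with $\psi_\alpha=1$, and let $\rho\to0$. This gives $I_k\leq Cr_k^{2\delta}$, which implies (\ref{goal}).

(ii) Proposition \ref{step}(ii) applies to every late step, so $S_k\leq C/r_k$. Take $\rho=r_k\min(1,\beta_k)$ in Lemma \ref{chain}. By (\ref{comp}) and (\ref{hell}),
$$
I_k\leq r_k+Cr_k^{2\delta}\Big(\log\frac1{r_k}+\log^+\frac1{\beta_k}\Big)^2 .
$$
The hypothesis with $\epsilon=\delta/2$ gives $\log^+(1/\beta_k)=O(r_k^{-\delta/2})$. Hence $I_k=O(r_k^\delta)$, which implies (\ref{goal}).

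(iii) Choose $\max(1,\nu)<\nu_0<\nu_1<\nu_2<\alpha'$ with $\nu_2$ rational. Then $S_{k+1}\leq S_k^{\nu_0}$. By Lemma \ref{power} and (\ref{comp}),
\begin{equation}\label{pw}
r_{k+1}+\beta_kI_k\leq r_k^{\nu_2}+\beta_kr_k^\delta .
\end{equation}
Call $k$ {\em good} if $r_k^{\nu_1}\leq\beta_k$, and {\em bad} otherwise. At a good index, $I_k\leq r_k^{\nu_2-\nu_1}+r_k^\delta$. It is therefore enough to show that only finitely many indices are bad. Put
$$
\bar\kappa=\frac{\nu_0}{\nu_1}<1,\qquad
\kappa_k=\min\Big(\bar\kappa,\frac{\log(1/r_k)}{\log S_k}\Big)>0 .
$$
If $k$ is good, then $I_k\leq2$, and Proposition \ref{step}(ii) gives
$$
1/r_{k+1}\geq S_k^{\kappa_k}+c(S_{k+1}-S_k)\geq S_{k+1}^{\kappa_k}.
$$
The last inequality holds because the derivative of $s^{\kappa_k}$ on $[S_k,\infty)$ is at most $S_k^{\bar\kappa-1}\leq c$. Thus $\kappa_{k+1}\geq\kappa_k$.

If $k$ is bad, then (\ref{pw}) gives $r_{k+1}\leq r_k^{\nu_2}+r_k^{\nu_1+\delta}\leq r_k^{\nu_1}$. Since $S_{k+1}\leq S_k^{\nu_0}$, we get $\kappa_{k+1}\geq\min(\bar\kappa,\kappa_k/\bar\kappa)$.

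Infinitely many bad indices would therefore force $\kappa_k=\bar\kappa$ for all large $k$. But $\kappa_k=\bar\kappa$ implies $r_k^{\nu_1}\leq S_k^{-\nu_0}\leq1/S_{k+1}\leq\beta_k$, so that $k$ is good. This is a contradiction.\hfill$\Box$

Condition (ii) holds when $\inf_k\beta_k>0$. Since $S_k\geq1/\beta_{k-1}$, it also holds for polynomial, geometric and doubly exponential decay.

\subsection{Optimality of the conditions}

Let $\theta=(a,b)\in\Theta=[0,1]^2$, let $m\geq2$ be an integer, and consider the model
\begin{equation}\label{model}
\begin{aligned}
l_y(\theta)&=-P(\theta),\qquad P(a,b)=\big[(3a+b)(4-a-3b)\big]^m,\\
t(\theta)&=\big(a(1-a),\ a^2(1-a)^3,\ 1+a,\ \ b(1-b),\ b^3(1-b)^2,\ 2-b\big).
\end{aligned}
\end{equation}
For $\alpha=1$ this is an incomplete data problem. The complete data are seven independent Poisson variables with means $P,t_1,\ldots,t_6$, and only the first is observed, with value $0$.

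The likelihood has two global maximizers, $A=(0,0)$ and $B=(1,1)$. They are exchanged by the symmetry $\sigma(a,b)=(1-b,1-a)$, which preserves $P$ and permutes the coordinates of $t$. The iterations (\ref{kpp}) exist by compactness and semicontinuity, and they satisfy Assumptions \ref{ass}. As $1+a$ and $2-b$ are coordinates of $t$, the sequence $(\theta^k)$ itself converges under the conditions of Theorem \ref{main}. In particular, EM converges.

\begin{thm}\label{sharp}
Let $G:[1,\infty)\to[1,\infty)$ be nondecreasing. Assume that either

(i) $\alpha=1$ and, for some $\epsilon>0$, $\log G(s)$ is not $O(s^\epsilon)$; or

(ii) $\alpha>1$ and, for some $\nu>\alpha'$, $G(s)$ is not $O(s^\nu)$.

\noindent Then, for $m$ large enough, there is a nonincreasing sequence $\beta_k\to0$ with $1/G(k+1)\leq\beta_k\leq1$ and the following property. In the model (\ref{model}), every sequence (\ref{kpp}) with $\theta^0\in(0,1)^2$ has exactly the two cluster points $A$ and $B$, and
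$$
\limsup_{k\to\infty}\|\theta^{k+1}-\theta^k\|=\sqrt2 .
$$
\end{thm}

We first explain the mechanism. The coordinates $t_2$ and $t_5$ vanish to orders $2$ and $3$ at $A$, and to orders $3$ and $2$ at $B$. During a long run with constant $\beta$ near $A$, $a$ decreases so much faster than $b$ that $t_2$ becomes negligible compared with $t_5$. A sudden decrease of $\beta$ then forces the next iterate extremely close to a maximizer. The penalty for shrinking $t_5$ is smaller at $B$, so the iterate jumps there, and the process repeats by symmetry.

\medskip
{\bf Proof}. Choose $m$ such that $3/(m-1)<\epsilon$ in case (i), and $m\alpha'/(m-1)<\nu$ in case (ii). A {\em $\beta$-successor} of $\bar\theta$ is a minimizer of $P+\beta I_y(\cdot,\bar\theta)$. We use two simple facts.
\begin{itemize}
\item[(F1)] For fixed $\beta$, the successors of the points of a compact subset of $(0,1)^2$ lie in a compact subset of $(0,1)^2$. Indeed, they satisfy $I_y\leq\max P/\beta$, and $I_y$ blows up at the boundary because $\alpha\geq1$.
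\item[(F2)] As $\beta\to0$, the value of $P$ at a $\beta$-successor of $\bar\theta$ tends to $0$, uniformly in $\bar\theta$. To see this, compare with a fixed interior point $\theta$ close to $A$, for which $I_y(\theta,\cdot)$ is bounded.
\end{itemize}

{\bf Claim A}. {\em There is $\beta_*>0$ such that, for each $\beta\leq\beta_*$ and each compact $K\subset(0,1)^2$, there are $n_0$ and $C$ with the following property. Every sequence $\theta^n=(a_n,b_n)$ with constant relaxation $\beta$ and $\theta^0\in K$ satisfies, possibly after applying $\sigma$,
$$
a_n\leq Cb_n^2,\qquad C^{-1}n^{-1/(m-1)}\leq b_n\leq Cn^{-1/m}\qquad(n\geq n_0).
$$}

{\bf Proof of Claim A}. The iterations are steps of $f=P\circ t^{-1}$. By (F2), we can choose $\beta_*$ so that $P(\theta^1)\leq\bar r$, where $\bar r$ comes from Proposition \ref{step}. Fix $\beta$ and $K$. All estimates below are uniform over the sequences considered.

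By (F1) the iterates are interior, so $P(\theta^n)>0$. At most $\bar r/(2\beta)$ indices $n\geq1$ have $I_n>2$. At the others, $1/P$ increases by at least $c/\beta$, by Proposition \ref{step}(ii). Hence $P(\theta^n)=O(1/n)$. Also $I_n\leq P(\theta^n)/\beta\to0$, so $\|\theta^{n+1}-\theta^n\|\to0$. The sequence thus tends to one of the two maximizers, and by symmetry we may assume it is $A$. Since $P\geq b^m$ near $A$, the upper bound on $b_n$ follows.

Regard $t_1,t_2,t_3$ as functions of $a$. By (\ref{deriv}), the first order condition in $a$ is
\begin{equation}\label{foc}
\partial_aP(\theta^{n+1})=\frac\beta\alpha\sum_{i=1}^3(\tau_i^\alpha-1)\,t_i'(a_{n+1}),
\qquad\tau_i=\frac{t_i(a_n)}{t_i(a_{n+1})}.
\end{equation}
The left side is eventually positive and tends to $0$. Each $t_i$ is monotone near $0$, so each term on the right has the sign of $a_n-a_{n+1}$. All three terms are therefore positive and tend to $0$. As $t_1'(0)=1$, we get $\tau_1\to1$, so $x_n=a_n/a_{n+1}-1$ is positive and tends to $0$. Now
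$$
\tau_1-1=(1+o(1))x_n,\qquad\tau_2-1=O(x_n),\qquad t_2'(a_{n+1})=o(1),\qquad\tau_3-1=o(x_n).
$$
Thus (\ref{foc}) reads $\partial_aP(\theta^{n+1})=(1+o(1))\beta x_n$. In the same way, $z_n=b_n/b_{n+1}-1$ is positive, tends to $0$, and satisfies $\partial_bP(\theta^{n+1})=(1+o(1))\beta z_n$.

The ratio $\partial_aP/\partial_bP$ tends to $3$ at $A$. Hence $x_n=(3+o(1))z_n$, and $1+x_n\geq(1+z_n)^2$ for $n\geq n_0$. So $a_n/b_n^2$ is nonincreasing from $n_0$ on, and its value at $n_0$ is bounded by (F1). It follows that
$$
z_n\leq C(3a_{n+1}+b_{n+1})^{m-1}\leq Cb_{n+1}^{m-1},
$$
and therefore
$$
b_{n+1}^{1-m}-b_n^{1-m}=b_{n+1}^{1-m}\big(1-(1+z_n)^{1-m}\big)\leq(m-1)z_nb_{n+1}^{1-m}\leq C .
$$
Summing from $n_0$ and using (F1) again gives the lower bound on $b_n$.\hfill$\Box$

\medskip
{\bf Claim B}. {\em Consider a sequence of points $\bar\theta=(\bar a,\bar b)\in(0,1)^2$ and parameters $\beta>0$ along which $\bar b\to0$, $\bar a=O(\bar b^2)$ and
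$$
\bar b^3\log(1/\beta)\to\infty\ \text{ if }\alpha=1,\qquad
\bar b^{m\alpha'}/\beta\to\infty\ \text{ if }\alpha>1 .
$$
Then any $\beta$-successors of the points $\bar\theta$ tend to $B$.}

\medskip
{\bf Proof of Claim B}. The hypotheses imply $\beta\to0$. If the claim fails, then by (F2) the successors $\theta=(a,b)$ tend to $A$ along a subsequence. Let $\lambda=\max(a,b)>0$ and $\tilde\theta=(1-\lambda/6,1-\lambda/6)$. Eventually $P(\theta)\geq(3\lambda)^m$, while $P(\tilde\theta)\leq(8\lambda/3)^m$. The optimality of $\theta$ gives
\begin{equation}\label{jump}
c\lambda^m/\beta+I_y(\theta,\bar\theta)\leq I_y(\tilde\theta,\bar\theta).
\end{equation}
The coordinates $t_3,t_6\in[1,2]$ contribute $O(1)$ to both sides. The others have the following sizes.
$$
\begin{array}{c|cccc}
 & t_1 & t_2 & t_4 & t_5\\ \hline
\bar\theta & O(\bar b^2) & O(\bar b^4) & \sim\bar b & \sim\bar b^3\\
\theta & \leq\lambda & \leq\lambda^2 & \leq\lambda & \leq\lambda^3\\
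\tilde\theta & \asymp\lambda & \asymp\lambda^3 & \asymp\lambda & \asymp\lambda^2
\end{array}
$$

Let $\alpha=1$. Since $d_1(u,v)-d_1(u,\tilde v)=u\log(\tilde v/v)+v-\tilde v$, eventually
$$
I_y(\theta,\bar\theta)-I_y(\tilde\theta,\bar\theta)\geq\big(t_5(\bar\theta)-t_2(\bar\theta)\big)\log\frac1\lambda-C\geq\frac{\bar b^3}2\log\frac1\lambda-C .
$$
By (\ref{jump}), both $\lambda^m/\beta$ and $\bar b^3\log(1/\lambda)$ are bounded. Hence $\bar b^3\log(1/\beta)$ is bounded above, a contradiction.

Let $\alpha>1$. For bounded $u$ and $v$ we have $d_\alpha(u,v)=u^\alpha v^{1-\alpha}/(\alpha(\alpha-1))+O(1)$. With $X=\bar b^\alpha\lambda^{1-\alpha}$, the table gives
$$
I_y(\theta,\bar\theta)\geq cX^3-C,\qquad
I_y(\tilde\theta,\bar\theta)\leq C\big(1+X+\bar b^\alpha X^2+\bar b^\alpha X^3\big).
$$
Since $\bar b\to0$, (\ref{jump}) shows that $X$ is bounded, and then that $\lambda^m/\beta$ is bounded. The first fact means that $\lambda\geq c\bar b^{\alpha'}$. So $\bar b^{m\alpha'}/\beta$ is bounded, again a contradiction.\hfill$\Box$

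\medskip
We can now construct the relaxation sequence. As $G$ is nondecreasing, there is an infinite set $\mathcal K$ of integers $k$ such that $\log G(k+1)\geq k^\epsilon$ in case (i), and $G(k+1)\geq k^\nu$ in case (ii). We shall choose $k_1<k_2<\cdots$ in $\mathcal K$ and put
$$
\beta_k=1\ \text{ for }k<k_1,\qquad\beta_k=1/G(k_j+1)\ \text{ for }k_j\leq k<k_{j+1}.
$$
Any such sequence is nonincreasing, tends to $0$ and satisfies the required bounds.

Take $k_1$ with $1/G(k_1+1)\leq\beta_*$. Given $k_j$, we choose $k_{j+1}$ so that every sequence starting in $K_j=[2^{-j},1-2^{-j}]^2$ has $\theta^{k_{j+1}}$ within $1/j$ of one maximizer and $\theta^{k_{j+1}+1}$ within $1/j$ of the other.

Suppose that no such choice exists. Then each candidate $k\in\mathcal K$, $k>k_j$, has a sequence that violates the requirement. By (F1), the points $\theta^{k_j}$ of all these sequences lie in one compact subset of $(0,1)^2$. Apply Claim A with $n=k-k_j$. As $k\to\infty$ in $\mathcal K$, the corresponding points $\bar\theta=\theta^k$ satisfy, up to $\sigma$,
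$$
\bar b\to0,\qquad\bar a=O(\bar b^2),\qquad\bar b\geq ck^{-1/(m-1)}.
$$
By our choice of $m$, Claim B applies with $\beta=1/G(k+1)$. Hence $\theta^k\to A$ and $\theta^{k+1}\to B$, which contradicts the violation.

Every point of $(0,1)^2$ belongs to $K_j$ for all large $j$, so every sequence makes infinitely many of these jumps. By (F2), it has no cluster point other than $A$ and $B$.\hfill$\Box$

\medskip
For the Kullback distance, the two theorems give an exact answer.

\begin{cor}\label{iff}
Let $\alpha=1$ and let $G:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

(a) $\log G(s)=O(s^\epsilon)$ for every $\epsilon>0$.

(b) Under Assumptions \ref{ass}, $(t^k)$ converges whenever $\beta_k\geq1/G(S_k)$ for all $k$.

(c) Under Assumptions \ref{ass}, $(t^k)$ converges whenever $1/G(k+1)\leq\beta_k\leq1$ for all $k$.
\end{cor}

{\bf Proof}. Theorem \ref{main} shows that (a) implies (b). If all $\beta_k\leq1$, then $S_k\geq k+1$, so (b) implies (c). Since $t(A)\neq t(B)$, Theorem \ref{sharp} shows that (c) implies (a).\hfill$\Box$

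\section{Applications}\label{appl}

\subsection{Convergence of the parameters}

It is pointed out in \cite{CH08} that $t$ is often not injective. Once $(t^k)$ converges, uniqueness of a single M-step can take the place of injectivity.

\begin{prop}\label{param}
Let $\alpha=1$, let $(\beta_k)$ satisfy condition (ii) of Theorem \ref{main} with $\liminf_k\beta_k\leq1$, and let $t^*=\lim_kt^k$. Assume that $l_y$ and $t$ are continuous on $\Theta$, that the points where all $t_i$ are positive are dense in $\Theta$, and that the iterates stay in a compact subset of $\Theta$. Then every cluster point of $(\theta^k)$ maximizes
$$
Q^*(\theta)=l_y(\theta)-D_1(t^*,t(\theta))
$$
over $\Theta$. If the maximizer is unique, then $(\theta^k)$ converges.
\end{prop}

{\bf Proof}. Fix $\theta$ with all $t_i(\theta)>0$. By (\ref{kpp}), $l^\infty\geq l_y(\theta)-\beta_kD_1(t^k,t(\theta))$. Passing to the limit along a subsequence that realizes $\liminf_k\beta_k$ gives $Q^*(\theta)\leq l^\infty$. As $Q^*$ is continuous with values in $[-\infty,\infty)$, this inequality extends to $\Theta$. A cluster point $\theta^*$ has $t(\theta^*)=t^*$ and $l_y(\theta^*)=l^\infty$, so $Q^*(\theta^*)=l^\infty$.\hfill$\Box$

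\subsection{Two estimation problems}

In both examples $\alpha=1$, and $(\beta_k)$ is as in Proposition \ref{param}. For instance, $\beta_k$ may decay polynomially or geometrically.

Consider first a Gaussian mixture, with $t$ the array of posterior class probabilities. Suppose that the means of the iterates stay bounded and that the eigenvalues of their covariances stay in a compact subset of $(0,\infty)$. The mixing weights may tend to zero. The iterates then lie in a compact semialgebraic set near which $g(y;\cdot)$ and $t$ are analytic, so the posterior probabilities converge. At a maximizer of $Q^*$, the usual M-step formulas determine the weights from $t^*$, as well as the mean and covariance of each component of positive weight. All these parameters therefore converge, even if the stationary points are not isolated.

Consider next the tumor lethality model of Ahn, Kodell and Moon \cite{AKM}, in the form given in \cite[Section 5]{CH08}. Its parameters $\pi_j,p_j,q_j\in[0,1]$ obey the nonconvex constraints $\pi_jp_j\leq\pi_{j-1}$, and we let $\Theta$ be the part of this set where the likelihood is positive. The likelihood is a constant times a product of nonnegative integer powers of $\pi_j$, $p_j$, $q_j$, $1-\pi_j$, $1-q_j$ and
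$$
\Delta_j=(1-p_j)+(1-\pi_jp_j)(1-q_j).
$$
The exponent of $\Delta_j$ is the number $c_j$ of deaths with tumor in the $j$th interval. The coordinates of $t$ are $c_j(1-p_j)/\Delta_j$ and $c_j(1-\pi_jp_j)(1-q_j)/\Delta_j$, for those $j$ with $c_j>0$. They are the expected numbers of fatal and incidental tumors. The model is semialgebraic, so these numbers converge by Theorem \ref{main}.

Suppose in addition that all observed counts are positive, so that every factor above is present. The iterates stay in the compact set $\{l_y\geq l_y(\theta^0)\}$, and slightly decreasing the $p_j$ makes all $t_i$ positive. In the variables $\log\pi_j,\log p_j,\log q_j$ the constraints are linear. In $Q^*$ the terms $\log\Delta_j$ cancel. What remains is an affine function plus nonnegative multiples of the strictly concave function $\log(1-e^s)$, evaluated at
$$
s=\log\pi_j,\qquad s=\log q_j,\qquad s=\log p_j,\qquad s=\log\pi_j+\log p_j .
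$$
The first two multiples are positive, and the last two sum to $c_j>0$. Thus $Q^*$ is strictly concave where it is finite, and Proposition \ref{param} shows that the whole parameter sequence converges.

\section{Conclusions}

In subanalytic models, relaxation can make the Kullback proximal iteration diverge where EM converges. For $t(\theta^k)$ to diverge, all its cluster points must lie on the boundary, and $\beta_k$ must fall below $\exp(-S_k^\epsilon)$ infinitely often for some $\epsilon>0$. No larger growth bound excludes divergence. Among power divergences, the Kullback distance separates those that need no restriction on $(\beta_k)$ from those with a polynomial threshold.

Our results concern exact maximization in (\ref{kpp}) and penalties given by a finite dimensional map $t$. Corollary \ref{iff} classifies growth bounds, and an individual relaxation sequence that violates them may still give convergence. For $\alpha>1$, the borderline case $1/\beta_k=O(S_k^{\alpha'})$ is not settled here.

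\begin{thebibliography}{99}

\bibitem{AKM} H. Ahn, R. L. Kodell and H. Moon, Attribution of tumour lethality and estimation of the time to onset of occult tumours in the absence of cause-of-death information, {\em J. Roy. Statist. Soc. Ser. C} 49 (2000), 157--169.

\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, {\em Math. Program.} 116 (2009), 5--16.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, {\em Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, {\em Math. Program.} 195 (2022), 553--603.

\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536 (2026).

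\bibitem{CS} H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035 (2026).

\bibitem{CH00} S. Chr\'etien and A. O. Hero, Kullback proximal algorithms for maximum likelihood estimation, {\em IEEE Trans. Inform. Theory} 46 (2000), 1800--1810.

\bibitem{CH08} S. Chr\'etien and A. O. Hero, On EM algorithms and their proximal generalizations, {\em ESAIM Probab. Stat.} 12 (2008), 308--326; arXiv:1201.5912.

\bibitem{CR} N. Cressie and T. R. C. Read, Multinomial goodness-of-fit tests, {\em J. Roy. Statist. Soc. Ser. B} 46 (1984), 440--464.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, arXiv:1211.3227 (2012).

\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, {\em J. Roy. Statist. Soc. Ser. B} 39 (1977), 1--38.

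\bibitem{vdD} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, {\em Bull. Amer. Math. Soc.} 15 (1986), 189--193.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, {\em Duke Math. J.} 84 (1996), 497--540.

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, {\em Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{MBM} T. Modrzyk, E. Bretin and V. Maxim, Right Bregman proximal gradient with application to Poisson inverse problems, arXiv:2610.06579 (2026).

\bibitem{Noll21} D. Noll, Alternating projections with applications to Gerchberg--Saxton error reduction, arXiv:2104.02161 (2021).

\bibitem{Noll25} D. Noll, Alternating Bregman projections and convergence of the EM algorithm, preprint (2025).

\bibitem{Wu} C. F. J. Wu, On the convergence properties of the EM algorithm, {\em Ann. Statist.} 11 (1983), 95--103.

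\end{thebibliography}
\end{document}
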